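# Online Sparse PCA with the Best Nonlinearity: The Exact Steady-State Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Lu observed that soft thresholding lowers the signal-to-noise ratio (SNR) at which Oja's method has an informative steady state. We determine how far any time-independent element-wise nonlinearity can lower it in their high-dimensional limiting PDE. For step size $\tau$ and a centered, unit-variance prior with finite fourth moment, the optimal threshold is exactly $\tau/(2\kappa)$. Here $\kappa=\sup_s K'(s)/s$, and $K$ is the cumulant generating function of the prior. Above this threshold, a single sigmoid produces an informative steady state that is linearly stable, and locally exponentially stable if the prior is bounded. For the Bernoulli–Gaussian prior of density $\rho$, the optimum is $\tau\rho/2$, whereas soft thresholding needs at least order $\tau\sqrt\rho$. For sparse $\pm$ signals, the optimal transition becomes all-or-nothing as $\rho\to0$, and we find the exact error exponent above it. For bounded penalties with Lipschitz derivative, we also show that the overlap tends to zero from every finite-entropy initial law when the SNR is below the threshold by an explicit margin.

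## I. Introduction

In the spiked covariance model [1], an unknown vector $\boldsymbol\xi\in\mathbb R^p$ is observed through independent samples
$$\boldsymbol y_k=\sqrt{\omega/p}\;c_k\boldsymbol\xi+\boldsymbol a_k,\qquad c_k\sim\mathcal N(0,1),\quad \boldsymbol a_k\sim\mathcal N(0,\boldsymbol I_p),$$
where $\omega>0$ is the SNR. The entries of $\boldsymbol\xi$ are drawn from a prior $\pi$. We assume throughout that $\mathbf E\xi^2=1$ and $m_4:=\mathbf E\xi^4<\infty$.

Oja's method [2] estimates $\boldsymbol\xi$ one sample at a time. Wang and Lu [3] followed each of its steps by an element-wise nonlinearity, and described the limit $p\to\infty$ by a nonlinear PDE. With constant step size $\tau$ and no nonlinearity, the limiting estimate stays correlated with $\boldsymbol\xi$ only if $\omega>\tau/2$. By solving the steady-state equations numerically, they found that soft thresholding has a lower threshold. Their PDE allows a general nonlinearity, so it is natural to ask how low the threshold can be made.

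To our knowledge, later work does not answer this question. A general framework for such scaling limits appears in [4]. Demir and Doğan [5] change the normalization step and obtain the prior-independent threshold $\omega(1+\omega)=\tau/2$. Dey [6] locates the transition in sample size for linear Oja from a random start. Kumar and Sarkar [7] obtain minimax rates by thresholding its output.

The closest results in spirit are offline. Liu and Barber [8] optimize the operator used in iterative thresholding. Feldman, Misiakiewicz and Romanov [9] optimize the phase transition of covariance thresholding over the kernel, and find numerically that soft thresholding is nearly optimal. In our setting it is far from optimal.

The answer depends on the prior through one number. Let $K(s)=\log\mathbf E e^{s\xi}$, and define
$$\kappa=\sup_{s\ne0}\frac{K'(s)}{s},\qquad \omega_*=\frac{\tau}{2\kappa},\tag{1}$$
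with $\kappa=\infty$ if $K$ is not finite everywhere. Our main result is that, for a centered prior, some nonlinearity has an informative steady state **if and only if** $\omega>\omega_*$. Equivalently, the supremum of the step sizes that admit one is $2\kappa\omega$. For the two sparse priors singled out in [3], the thresholds compare as follows, with asymptotics as $\rho\to0$.

| Prior | Oja [3] | Soft thresholding, any tuning | Best nonlinearity |
|---|---|---|---|
| Bernoulli–Gaussian | $\tau/2$ | $\ge(1-o(1))\,\tau\sqrt{2\rho/3}$ | exactly $\tau\rho/2$ |
| Three-point, on $\{0,\pm\rho^{-1/2}\}$ | $\tau/2$ | $\ge(1-o(1))\,\tau\sqrt{2\rho}$ | $\sim\frac\tau2\rho\log\frac1\rho$ |

All our results concern the limiting PDE at a fixed step size. The stability statements are local, and we make no claim about reaching the informative state from a random start.

Section II recalls the algorithm and reduces its steady states to a scalar channel. Section III proves the exact threshold. Section IV treats non-stationary solutions below the threshold, and Section V studies very sparse signals.

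## II. The Algorithm and Its Steady States

The algorithm of [3] is
$$\widetilde{\boldsymbol x}_k=\boldsymbol x_{k-1}+\frac\tau p\boldsymbol y_k\boldsymbol y_k^T\boldsymbol x_{k-1},\qquad \boldsymbol x_k=\sqrt p\,\frac{\eta(\widetilde{\boldsymbol x}_k)}{\|\eta(\widetilde{\boldsymbol x}_k)\|},$$
where $\eta(x)=x-\phi(x)/p$ acts on each coordinate. We call $\phi$ the *nonlinearity* and its antiderivative $\Phi$ the *penalty*. Soft thresholding corresponds to $\Phi(x)=\beta|x|$. Put
$$r=\frac{2\omega}\tau,\qquad g(Q)=\frac{\tau^2}2(1+\omega Q^2),\qquad \lambda(Q)=\frac{\tau\omega Q}{g(Q)}=\frac{rQ}{1+\omega Q^2}.$$
Note that $r\kappa=\omega/\omega_*$ and $g'/g=\tau\lambda$.

Let $P_t(x|\xi)$ be the limiting conditional density of a coordinate of the estimate. The PDE of [3] reads
$$\partial_tP=\partial_x\Big[\partial_xP+\Big(\frac{\phi(x)}{g(Q_t)}+\ell_tx-\lambda(Q_t)\xi\Big)P\Big],\tag{2}$$
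where
$$Q_t=\mathbf E[x\xi],\qquad \ell_t=1+\lambda(Q_t)Q_t-\mathbf E[x\phi(x)]/g(Q_t).$$
We have removed an overall factor $g(Q_t)$ by a change of time. This factor is bounded above and below, so the change affects none of our statements. Since $\frac d{dt}\mathbf Ex^2=2\ell_t(1-\mathbf Ex^2)$, the normalization $\mathbf Ex^2=1$ is preserved, and the overlap $Q_t$ is the cosine similarity.

**Definition.** A *steady state* is a law of $(x,\xi)$ with $\xi\sim\pi$ such that, for some $\ell\in\mathbb R$,
$$P(x|\xi)\propto\exp\Big(\lambda(Q)\xi x-\frac{\Phi(x)}{g(Q)}-\frac{\ell x^2}2\Big),\qquad Q=\mathbf E[x\xi],\qquad \mathbf Ex^2\le1.\tag{3}$$
It is *informative* if $Q\neq0$, and *normalized* if $\mathbf Ex^2=1$.

This is the Boltzmann form found in [3]. We allow $\mathbf Ex^2<1$ because a weak limit of normalized laws can lose second moment. This only strengthens the lower bounds. Every state that we construct is normalized. For such a state, integration by parts shows that $\ell$ has the value prescribed in (2), so the state is a stationary solution.

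Given a positive measure $\nu$ on $\mathbb R$, we call $(\xi,Y)$ a *tilted pair* if $\xi\sim\pi$, $\mathbf EY^2<\infty$, and
$$\mathbf P(Y\in dy\mid\xi)=\frac{e^{\xi y}\nu(dy)}{Z(\xi)},\qquad Z(\xi)=\int e^{\xi y}\nu(dy)\in(0,\infty)\quad\pi\text{-a.s.}$$
We write $C=\mathbf E[\xi Y]$ and $M=\mathbf EY^2$.

**Lemma 1.** *(a) In an informative steady state, $Y=\lambda(Q)x$ gives a tilted pair with $C>0$ and $M+\omega C^2\le rC$.*

*(b) Suppose that a tilted pair has $\nu(dy)=e^{-V(y)}dy$ with $V$ smooth, and that*
$$M+\omega C^2=rC.\tag{4}$$
*Then $x=Y/\sqrt M$ is a normalized informative steady state with $Q=C/\sqrt M$. The penalty is $\Phi(x)=g(Q)V(\sqrt Mx)$, to which any multiple of $x^2$ may be added.*

*Proof.* In (a), we have $C=\lambda Q>0$ and $M\le\lambda^2$, and the definition of $\lambda$ gives $\lambda^2+\omega C^2=rC$. In (b), equation (4) gives $\lambda(Q)=\sqrt M$, so (3) holds. A quadratic term in $\Phi$ is absorbed by $\ell$. ∎

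**Example 1 (Gaussian wells).** Let $\nu_0$ have at most three atoms, with tilted pair $(\xi,Y_0)$ and moments $C_0,M_0$. For $\nu=\nu_0*\mathcal N(0,\Delta)$, completing the square gives
$$Y=Y_0+\Delta\xi+\sqrt\Delta\,G,\qquad C=C_0+\Delta,\qquad M=M_0+2\Delta C_0+\Delta^2+\Delta,\tag{5}$$
where $G$ is an independent standard normal variable.

Let $\sigma(t)=1/(1+e^{-t})$, and drop the quadratic term of $V$. With two atoms, Lemma 1(b) produces a sigmoid
$$\phi(x)=a_0-a_1\sigma(a_2x-a_3).\tag{6}$$
With a symmetric measure on $\{0,\pm s\}$, it produces an odd function
$$\phi(x)=-\frac{a_1\sinh(a_2x)}{a_3+\cosh(a_2x)},\qquad a_3>0.\tag{7}$$
Both are smooth, bounded and Lipschitz. With $\nu_0=\delta_0$ and $r>1$, equations (4) and (5) give $Q^2=(r-1)/(r+\omega)$, which is the formula of [3] for Oja's method.

## III. The Optimal Phase Transition

### A. The Main Result

Near a normalized steady state $\mu_*$ with conditional density $P_*$, write $P=P_*(1+h)$. The constraints on $P$ become
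$$\mathbf E_*[h\mid\xi]=0,\qquad \mathbf E_*[x^2h]=0.\tag{8}$$
The state is *linearly stable* if solutions of the linearization of (2) that satisfy (8) decay exponentially in $L^2(\mu_*)$. It is *locally exponentially stable* if the same holds for (2) itself whenever $h$ is initially small in $L^2(\mu_*)$.

**Theorem 1.** *Let $\pi$ be centered, with unit variance and finite fourth moment, and let $\tau>0$.*

*(a) If $\omega\le\omega_*$, no nonlinearity has an informative steady state.*

*(b) If $\omega>\omega_*$, some sigmoid (6), with constants depending on $\pi,\tau,\omega$, has a normalized informative steady state that is linearly stable. If $\pi$ has bounded support, this state is locally exponentially stable.*

**Example 2 (Bernoulli–Gaussian prior).** For $\pi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$,
$$\frac{K'(s)}s=\frac{e^{s^2/(2\rho)}}{1-\rho+\rho e^{s^2/(2\rho)}}.$$
Hence $\kappa=1/\rho$ and $\omega_*=\tau\rho/2$.

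**Example 3 (three-point prior).** Let $\xi$ take each of the values $\pm\rho^{-1/2}$ with probability $\rho/2$, and let $\xi=0$ otherwise. Then
$$\kappa=\sup_{u>0}\frac{\sinh u}{u(1-\rho+\rho\cosh u)}.$$
Comparing Taylor coefficients shows that $\kappa=1$ if and only if $\rho\ge1/3$. Thus Oja's threshold can be improved exactly when $\rho<1/3$.

Let $L=\log(1/\rho)$ and fix $t\in(0,1)$. The ratio above is at most $\min\{e^u,1/(\rho u)\}$. Splitting at $u=(1-t)L$ gives an upper bound on $\kappa$, and taking $u=(1+t)L$ gives a lower bound. Since $t$ is arbitrary, $\kappa\sim1/(\rho L)$ as $\rho\to0$.

**Remark 1.** We have $K(s)\le\kappa s^2/2$ and, by convexity, $sK'(s)\le K(2s)$. Hence $\omega_*>0$ if and only if the prior is sub-Gaussian.

### B. The Lower Bound

Part (a) rests on a covariance inequality that holds for every base measure $\nu$.

**Proposition 1.** *If $\pi$ is centered and $\kappa<\infty$, every tilted pair satisfies $C\le\kappa\operatorname{Var}Y$.*

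The difficulty is that the posterior of $\xi$ is a tilt of $\pi/Z$, and $Z$ depends on $\nu$. We compare it with the tilts of $\pi$ itself. The sign-crossing step below is the classical argument for convex ordering [10], [11].

*Proof.* Let $w=1/Z$, with $w=0$ where $Z=\infty$. By Hölder's inequality $w$ is log-concave, and it is therefore bounded above by an exponential function. The posterior mean is
$$m(y)=\mathbf E[\xi\mid Y=y]=\frac{\mathbf E[\xi w(\xi)e^{y\xi}]}{\mathbf E[w(\xi)e^{y\xi}]}.$$
It increases continuously from $\operatorname{ess\,inf}\xi<0$ to $\operatorname{ess\,sup}\xi>0$, so it vanishes at some $y_0$. Define
$$H(s)=\log\mathbf E\big[w(\xi)e^{(y_0+s)\xi}\big]-K(s).$$
Then $H'(s)=m(y_0+s)-K'(s)$ and $H'(0)=0$.

We claim that *every critical point of $H$ is a global maximum*. Suppose $H'(s_1)=0$. Let $\mathbf E_1$ denote expectation under $e^{s_1\xi-K(s_1)}\pi$, and set $\varrho=w(\xi)e^{y_0\xi-H(s_1)}$. Then $\mathbf E_1\varrho=1$ and $\mathbf E_1[\xi\varrho]=\mathbf E_1\xi$, so $\varrho-1$ is orthogonal to all affine functions. Since $\varrho$ is log-concave, $I=\{\varrho>1\}$ is an interval, and $I\neq\mathbb R$. There are three cases.

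- If $I$ is empty, then $\varrho=1$ a.s.
- If $I$ is a half-line with endpoint $a$, then $(\xi-a)(\varrho-1)$ has constant sign and mean zero. Together with $\mathbf E_1\varrho=1$, this again gives $\varrho=1$ a.s.
- If $I$ is bounded and nonempty, fix $t\in\mathbb R$. Let $A(\xi)$ be the affine function that agrees with $e^{t\xi}$ at the endpoints of $I$, or the tangent if they coincide. Then $(e^{t\xi}-A(\xi))(\varrho-1)\le0$ everywhere.

In every case, $\mathbf E_1[\varrho e^{t\xi}]\le\mathbf E_1e^{t\xi}$ for all $t$. This says that $H(s_1+t)\le H(s_1)$, which proves the claim.

In particular, $0$ is a global maximum. If $H'(s)>0$ for some $s>0$, then $H(s)<H(0)$, and the minimum of $H$ on $[0,s]$ is attained in the interior. That point is critical but is not a global maximum, a contradiction. The case $s<0$ is symmetric. Hence $sH'(s)\le0$, and
$$0\le\frac{m(y_0+s)}s\le\frac{K'(s)}s\le\kappa\qquad(s\ne0).$$
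It follows that $m(Y)^2\le\kappa(Y-y_0)m(Y)$. Since $\mathbf Em(Y)=0$, we get $\mathbf Em(Y)^2\le\kappa C$. Finally,
$$C^2=\operatorname{Cov}(Y,m(Y))^2\le\operatorname{Var}(Y)\,\kappa C.\qquad∎$$

*Proof of Theorem 1(a).* In an informative steady state, Lemma 1(a) and Proposition 1 give $0<C\le\kappa M<\kappa rC$. Thus $r\kappa>1$. ∎

### C. A Stability Criterion

For a tilted pair, define
$$W=\inf_{\alpha\in\mathbb R}\mathbf E\operatorname{Var}(\xi Y-\alpha Y^2\mid\xi).$$

**Lemma 2.** *Suppose that a pair from Example 1, with $\Delta>0$, satisfies (4) and*
$$\gamma:=1-W/C-4\tau\sqrt W>0.\tag{9}$$
*Then its steady state is linearly stable. If $\pi$ has bounded support, the state is locally exponentially stable.*

*Proof.* Norms and inner products are those of $L^2(\mu_*)$. Constants $A,A'$ may depend on the state. Write $\partial=\partial_x$, let $\partial^*$ be its adjoint, and let $\mathcal L=\partial^*\partial$.

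*Step 1: two facts about $P_*$.* Each $P_*(\cdot|\xi)$ is a mixture of at most three Gaussians $N_j$, with weights $p_j$. Their common variance and the distances between their means do not depend on $\xi$. Let $N_1$ be the heaviest component, so that $p_1\ge1/3$. Then
$$\operatorname{Var}_{P_*}f\le\sum_jp_j\big[\operatorname{Var}_{N_j}f+\chi^2(N_j\|N_1)\operatorname{Var}_{N_1}f\big].$$
The Gaussian Poincaré inequality now gives $\|h\|\le A\|\partial h\|$ whenever $\mathbf E_*[h|\xi]=0$. Hence $\|h\|_{-1}^2:=\langle h,\mathcal L^{-1}h\rangle\le A\|h\|^2$.

Next, let $J$ be the mixture label and $q_j(x)$ its posterior probabilities. Given $\xi$,
$$\log P_*(x|\xi)=\log p_J-G^2/2-\log q_J(x)+\text{const}.$$
Since $t\log^2t\le4/e^2$ on $[0,1]$, the conditional standard deviation of $\log P_*$ is at most $2\sqrt{12}/e+1/\sqrt2<4$.

*Step 2: the perturbation equation.* Equation (2) becomes
$$\partial_th=-\mathcal L(h-u)+\partial^*(h\,\partial u),\tag{10}$$
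where
$$u=(\lambda(Q)-\lambda_*)\xi x-\Big(\frac1{g(Q)}-\frac1{g_*}\Big)\Phi-(\ell-\ell_*)\frac{x^2}2.$$
Let $q=Q-Q_*=\langle\xi x,h\rangle$. Using $g'/g=\tau\lambda$ and $\lambda'=\lambda/Q-\tau\lambda^2$, we find that the part of $u$ linear in $h$ is
$$u_1=q\Big[\frac{\lambda_*}{Q_*}\xi x-\tau\lambda_*\log P_*\Big]+(\text{a multiple of }x^2)+(\text{a function of }\xi).$$
By (8), the last two terms are orthogonal to $h$. Also by (8), $\lambda_*|q|=|\langle\xi Y,h\rangle|\le\sqrt W\|h\|$. Since $C=\lambda_*Q_*$, Step 1 gives
$$\langle u_1,h\rangle\le\big(W/C+4\tau\sqrt W\big)\|h\|^2=(1-\gamma)\|h\|^2.$$

*Step 3: energy estimates.* We have $\|\partial u_1\|\le A\|h\|$. Testing the linearized equation $\partial_th=-\mathcal L(h-u_1)$ against $h$ and against $\mathcal L^{-1}h$ yields
$$\tfrac12\tfrac d{dt}\|h\|^2\le-\tfrac12\|\partial h\|^2+A\|h\|^2,\qquad \tfrac12\tfrac d{dt}\|h\|_{-1}^2\le-\gamma\|h\|^2.\tag{11}$$
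The energy $\mathcal E=\|h\|^2+(A/\gamma)\|h\|_{-1}^2$ is comparable to $\|h\|^2$ and satisfies $\mathcal E'\le-\|\partial h\|^2$. It therefore decays exponentially.

Now let $\xi$ be bounded and $\|h\|\le1$. Then $\|u-u_1\|\le A\|h\|^2$ and $|\partial u|\le A\|h\|(1+|x|)$. Apply the inequality $\mathbf E[G^2f(G)^2]\le2\mathbf Ef^2+4\mathbf Ef'^2$ to each mixture component. With Step 1, this gives $\|(1+|x|)h\|\le A\|\partial h\|$, and so $\|h\,\partial u\|\le A\|h\|\|\partial h\|$.

Thus (11) holds for the full equation (10), with an extra term $A\|h\|\|\partial h\|^2$ on each right-hand side. Consequently,
$$\mathcal E'\le-(1-A'\|h\|)\|\partial h\|^2.$$
A sufficiently small $\mathcal E$ therefore stays small and decays exponentially.

To justify these computations, regard (10) as a linear equation with continuous coefficients $(Q_t,\ell_t)$. While they stay near $(Q_*,\ell_*)$, the weighted bound above makes it coercive on conditionally centered functions in $H^1(\mu_*)$. Its variational solution satisfies the energy identities. It coincides with the given solution by uniqueness for Fokker–Planck equations with Lipschitz drift. ∎

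### D. A Sigmoid Attains the Bound

The construction uses two wells, one of which holds a small fraction $\varepsilon$ of the coordinates. Within that well, the law of $\xi$ is nearly an exponential tilt of $\pi$. This is how $K'$ enters.

*Proof of Theorem 1(b).* For $\varepsilon\in(0,1)$ and $s>0$, define smooth functions $z(s)$ and $f(s)$ by
$$\mathbf E\,\sigma(s\xi+z(s))=\varepsilon,\qquad f(s)=\varepsilon^{-1}\mathbf E[\xi\,\sigma(s\xi+z(s))].$$
Hölder's inequality and differentiation of these two identities give
$$f\le(m_4/\varepsilon)^{1/4},\qquad \varepsilon f'=\mathbf E\big[\sigma'(s\xi+z)(\xi+z')^2\big].\tag{12}$$

As $\varepsilon\to0$ with $s$ fixed, we have $z\to-\infty$ and $e^{-z}\sigma(s\xi+z)\uparrow e^{s\xi}$. If $K$ is finite everywhere, it follows that $f(s)\to K'(s)$. If $K(s)=\infty$, the reweighted law escapes to $+\infty$ and $f(s)\to\infty$.

Choose $1/r<k_1<k_2<\kappa$. Reflecting both $\xi$ and $x$ if necessary, we can fix $s_0>0$ such that $f(s_0)>k_2s_0$ for all small $\varepsilon$. Let $s_1$ be the first point beyond $s_0$ at which $f(s_1)=k_1s_1$. By (12), it exists and is $O(\varepsilon^{-1/4})$. Apply the mean value theorem to $\log(f(s)/s)$ as a function of $\log s$. We obtain $s\in(s_0,s_1)$ with
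$$f(s)>k_1s,\qquad \frac{sf'(s)}{f(s)}\le1-\frac{c}{\log(1/\varepsilon)},\tag{13}$$
where $c>0$ does not depend on $\varepsilon$.

For $b\ge0$, take $\nu_0=\delta_b+e^{z(s)}\delta_{b+s}$ in Example 1. Then $Y_0=b+sS$, where $S\in\{0,1\}$ and $\mathbf P(S=1|\xi)=\sigma(s\xi+z)$. Since $\pi$ is centered, (12) and (13) give
$$C_0=\varepsilon sf\le\sqrt{m_4\varepsilon}/k_1,\qquad M_0=b^2+2bs\varepsilon+s^2\varepsilon.$$
At $b=0$ and for small $\varepsilon$,
$$\frac{M_0+\omega C_0^2}{C_0}=\frac sf+\omega C_0<r.$$
This strict inequality persists for small $\Delta>0$. Increasing $b$ leaves $C$ unchanged and sends $M$ to infinity. Hence (4) holds at some $b=b(\Delta)>0$, which stays bounded as $\Delta\to0$. Lemma 1(b) gives a normalized informative steady state for a sigmoid (6).

It remains to check (9). Take $\alpha=-z'/(2b+s)$. Up to a function of $\xi$, we have $\xi Y_0-\alpha Y_0^2=sS(\xi+z')$. Moreover, $Y-Y_0\to0$ in $L^4$ as $\Delta\to0$. By (12),
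$$\limsup_{\Delta\to0}W\le\varepsilon s^2f'=C_0\,\frac{sf'}f.$$
Together with (13), this gives
$$\limsup_{\Delta\to0}\Big(\frac WC+4\tau\sqrt W\Big)\le1-\frac c{\log(1/\varepsilon)}+O(\varepsilon^{1/4}).$$
The right-hand side is less than one for small $\varepsilon$. Fix such an $\varepsilon$, take $\Delta$ small, and apply Lemma 2. ∎

The simulations in [3] use a non-centered prior with an odd nonlinearity. That setting also has an exact threshold.

**Corollary 1.** *Let $\pi$ have any mean, and let $\bar\kappa$ be the constant (1) of its symmetrization. Some odd $\phi$ has an informative steady state if and only if $\omega>\tau/(2\bar\kappa)$. In that case $\phi$ can be taken of the form (7).*

*Proof.* If $\phi$ is odd, multiplying $(x,\xi)$ by an independent random sign gives a steady state for the symmetrized prior with the same $Q$. Theorem 1(a) then applies.

Conversely, take $\nu_0=\delta_0+\frac\varepsilon2(\delta_s+\delta_{-s})$. As $\varepsilon\to0$, we have $C_0\to0$ and, by monotone convergence,
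$$\frac{C_0}{M_0}\to\frac{\mathbf E[\xi\sinh s\xi]}{s\,\mathbf E\cosh s\xi}.$$
The limit is $\infty$ if the denominator is infinite. For suitable $s$ and $\varepsilon$, therefore, $M_0+\omega C_0^2<rC_0$. By (5), this inequality reverses for large $\Delta$, so (4) holds at some $\Delta>0$. ∎

## IV. Dynamics below the Threshold

Theorem 1(a) does not constrain solutions that never settle. The natural free energy need not decrease, because the noise level $g(Q_t)$ varies in time. For bounded penalties, Proposition 1 lets us control this effect.

**Theorem 2.** *Let $\pi$ be centered with $\kappa<\infty$. Let $\phi$ be Lipschitz, with $\sup\Phi-\inf\Phi\le B\tau^2/2$. Suppose that*
$$\omega<\frac{\omega_*}{1+4\tau Be^{2B}/\kappa}.\tag{14}$$
*Then $Q_t\to0$ for every solution of (2) whose initial law has $\mathbf Ex^2=1$ and finite $\mathbf E\log P_0(x|\xi)$.*

We compare $P_t$ with the Gibbs law defined by its current coefficients, a device familiar from mean-field Langevin dynamics [12]. We use two standard facts.

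- For a Fokker–Planck equation with square-integrable drift, finite second moment and finite initial entropy, the Fisher information is locally integrable in time and the entropy obeys the chain rule [13], [14].
- Let $\widehat P\propto e^{\theta x-U(x)-\ell x^2/2}$, with $\ell>0$ and $\sup U-\inf U\le B$. The Bakry–Émery, Holley–Stroock and Otto–Villani theorems [15] bound the quadratic Wasserstein distance by
$$W_2(P,\widehat P)\le\frac{e^B}\ell\,\big\|\partial_x\log(P/\widehat P)\big\|_{L^2(P)}.\tag{15}$$

*Proof.* Put $U=\Phi/g(Q)$, which has oscillation at most $B$. Write (2) as $\partial_tP=-\partial_x(vP)$, where
$$v=\lambda\xi-U'-\ell x-\partial_x\log P,\qquad D=\mathbf Ev^2.$$
Then $|\dot Q|=|\mathbf E[\xi v]|\le\sqrt D$ and $\mathbf E[xv]=0$. We first show that
$$(1-r\kappa)|Q|\le4d,\qquad\text{where } d:=2e^{2B}\sqrt D.\tag{16}$$
We may assume $d\le1$ and $Q\ne0$.

Shift $U$ so that $0\le U\le B$. Let $T(x)=\int_0^xe^{-U}$ and $\psi=e^{U}(T-c(\xi))$, with $c(\xi)$ chosen so that $\mathbf E[\psi|\xi]=0$. Thus $c(\xi)$ is the conditional mean of $T$ under the weight $e^U$, and
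$$\mathbf E\psi^2\le e^B\mathbf E[e^U(T-c)^2]\le e^B\mathbf E[e^UT^2]\le e^{2B}.$$
Since $T$ is increasing, we also have $0\le\mathbf E[x\psi]\le e^B$. As $\partial_x\psi-U'\psi=1$, integration by parts gives
$$1-\ell\,\mathbf E[x\psi]=\mathbf E[v\psi]\le e^B\sqrt D\le\tfrac12.$$
Hence $\ell\ge e^{-B}/2$.

Let $\hat x$ have conditional density proportional to $e^{\lambda\xi x-U-\ell x^2/2}$. By (15), it can be coupled with $x$, given $\xi$, so that $\mathbf E(x-\hat x)^2\le d^2$. Proposition 1, applied to $Y=\lambda\hat x$, yields
$$|Q|\le d+\kappa|\lambda|\,\mathbf E\hat x^2\le d+r\kappa|Q|(1+d)^2\le r\kappa|Q|+4d.$$
This proves (16).

Now choose the additive constant in $\Phi$ so that $|\Phi|\le B\tau^2/4$, and define
$$F=\mathbf E\log P(x|\xi)+\frac{\mathbf E\Phi(x)}{g(Q)}-\int_0^Q\lambda(q)\,dq.$$
This is bounded below because $\mathbf Ex^2=1$. Using $\tau|\lambda|\le2\omega|Q|$ and (16), we obtain
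$$\dot F=-D-\tau\lambda\frac{\mathbf E\Phi}{g}\dot Q\le-D+\omega B|Q|\sqrt D\le-\Big(1-\frac{8\omega Be^{2B}}{1-r\kappa}\Big)D.$$
Condition (14) makes the last bracket positive, so $\int_0^\infty D\,dt<\infty$. Both $Q$ and $\dot Q$ therefore lie in $L^2(0,\infty)$, and $Q_t\to0$. ∎

**Remark 2.** For fixed $B$, the right-hand side of (14) is $(1-O(\tau))\,\omega_*$ as $\tau\to0$. The scaling $\Phi\propto\tau^2$ is the one that keeps the penalty at order one in (3).

## V. Very Sparse Signals

### A. The Cost of Convex Penalties

The next bound covers soft thresholding and the elastic net, with any choice of parameters.

**Proposition 2.** *Let $\pi$ have any mean, with $\pi(\{0\})\ge1-\rho>0$. Let $\Phi$ be the sum of a multiple of $x^2$ and an even convex function that is $o(x^2)$ at infinity. If an informative steady state exists, then*
$$\omega>\frac{\tau(1-\rho)}{1+\sqrt{1+(1-\rho)m_4/2}}.\tag{17}$$

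*Proof.* Absorb the quadratic part of $\Phi$ into $\ell$. Integrability forces $\ell\ge0$, so $P(\cdot|0)$ is even and log-concave. Let $v$ be its variance, and let $b_j=\mathbf E[x^{2j}|\xi=0]/(2j)!$.

For an integrable log-concave function $f$ on $(0,\infty)$, the map $t\mapsto\int_0^\infty x^tf(x)\,dx/\Gamma(t+1)$ is log-concave on $[0,\infty)$ [16]. Hence $b_{j+1}\le b_1b_j=vb_j/2$. For $\theta>0$, the series $Z(\theta)=\sum_jb_j\theta^{2j}$ therefore satisfies
$$\theta Z'\le\tfrac12v\theta^2(\theta Z'+2Z).$$
Wherever it is finite, the tilted mean $m=Z'/Z$ thus obeys $m\le v\theta+(v\theta^2/2)m$. It follows that
$$m(\theta)\le v\theta+\theta\sqrt{v/2}\;m(\theta).$$
Indeed, this is weaker than the previous bound if $v\theta^2\le2$, and trivial otherwise.

Put $\theta=|\lambda\xi|$, multiply by $|\xi|$, and average. By Cauchy–Schwarz,
$$\frac1r<\frac Q\lambda\le v+\sqrt{v\,m_4\,\mathbf Em^2/2}.$$
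With $t=(1-\rho)v$, the constraint $\mathbf Ex^2\le1$ gives $\mathbf Em^2\le1-t$. Now use $t+b\sqrt{t(1-t)}\le(1+\sqrt{1+b^2})/2$ with $b^2=(1-\rho)m_4/2$. This yields (17). ∎

Substituting $m_4=3/\rho$ and $m_4=1/\rho$ gives the soft-thresholding column of the table in Section I.

**Example 4.** The experiments in [3] use $\tau=0.5$, $\rho=0.05$ and $\pi=(1-\rho)\delta_0+\rho\delta_{1/\sqrt\rho}$. Oja's threshold is $0.25$. By (17), soft thresholding requires $\omega>0.112$ for every $\beta$. Evaluating the formula of Example 3 numerically gives $\bar\kappa\approx3.18$. By Corollary 1, the optimal threshold over odd nonlinearities is therefore about $0.079$.

### B. An All-or-Nothing Transition

The state constructed for Theorem 1(b) has small overlap. For the sparse three-point prior, however, any fixed factor above $\omega_*$ already allows an overlap close to one.

**Theorem 3.** *Fix $\tau>0$ and $a>1$. Take the three-point prior and $\omega=a\omega_*$. Let $Q_{\rm opt}^2$ be the supremum of $Q^2$ over all nonlinearities and all their steady states. As $\rho\to0$,*
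$$1-Q_{\rm opt}^2=\rho^{(a-1)/2+o(1)}.$$
*This exponent is attained by a locally exponentially stable steady state of a nonlinearity (7).*

*Proof.* Let $L=\log(1/\rho)$. By Example 3, $r=(a+o(1))\rho L$ and $\omega\to0$.

*Construction.* In Example 1, take
$$\nu_0=\delta_0+\rho^{(a+1)/2}(\delta_s+\delta_{-s}),\qquad s=a'L\sqrt\rho,\qquad\Delta=\rho^{a+2}.$$
Here $a'$ ranges over a compact neighborhood of $a$ inside $((a+1)/2,\infty)$. Write $Y_0=sS$. Then
$$\mathbf P(S\ne0\mid\xi=0)\le2\rho^{(a+1)/2},\qquad \mathbf P(S\ne\operatorname{sgn}\xi\mid\xi\ne0)\le2\rho^{a'-(a+1)/2}.$$
By (5), uniformly in $a'$,
$$\mathbf E\Big(\frac Y{a'\rho L}-\xi\Big)^2=O\big(\rho^{(a-1)/2}+\rho^{a'-(a+1)/2}\big).\tag{18}$$
Thus $C\sim a'\rho L$ and $(M+\omega C^2)/C\sim a'\rho L$. By the intermediate value theorem, (4) holds at some $a'=a+o(1)$.

Since $1-Q^2=\min_t\mathbf E(\xi-tY)^2$, equation (18) gives $1-Q^2\le\rho^{(a-1)/2+o(1)}$. Moreover,
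$$W\le\mathbf E[\xi^2\operatorname{Var}(Y|\xi)]\le s^2\rho^{(a-1)/2+o(1)}+\Delta=o(C),$$
and $C\to0$. Lemma 2 therefore applies for small $\rho$.

*Converse.* Consider any steady state, and let $\epsilon=1-Q^2$. Fix $t\in(0,1/2)$. We may assume $\rho\le1/2$, $\epsilon\le t^2/8$ and, after reflecting $x$, that $Q>0$.

Let $P_0$ and $P_+$ be the laws of $y=\sqrt\rho\,x$ given $\xi=0$ and $\xi=\rho^{-1/2}$, respectively. From $\mathbf E(x-\xi)^2\le2\epsilon$ we get
$$\mathbf E_0y^2\le4\rho\epsilon,\qquad \mathbf E_+(y-1)^2\le4\epsilon.$$
Let $I_0=[-t,t]$ and $I_1=[1-t,1+t]$. Markov's inequality gives
$$P_0(I_0)\ge\tfrac12,\qquad P_+(I_1)\ge\tfrac12,\qquad P_0(I_1)\le16\rho\epsilon,\qquad P_+(I_0)\le16\epsilon.$$
By (3), the likelihood ratio $dP_+/dP_0$ is proportional to $e^{uy}$, where $0<u=\lambda/\rho\le r/\rho$. Therefore
$$256\rho\epsilon^2\ge P_0(I_1)P_+(I_0)\ge e^{-u(1+2t)}P_0(I_0)P_+(I_1)\ge\tfrac14\rho^{(1+2t)(a+o(1))}.$$
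The $o(1)$ term does not depend on the nonlinearity. Letting $\rho\to0$ and then $t\to0$ completes the proof. ∎

## VI. Conclusion

We determined the lowest steady-state threshold that an element-wise nonlinearity can give online PCA in the limiting PDE of Wang and Lu. For centered priors with finite fourth moment it is $\tau/(2\kappa)$, and sigmoids attain it. For the two standard sparse priors, soft thresholding misses this threshold by a factor polynomial in $1/\rho$.

Our constructions use narrow wells, so their relaxation may be slow and their basins of attraction may be small. We have quantified neither. The best threshold under a prescribed relaxation time remains to be found, and it is the relevant quantity for tracking a moving signal.
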